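# A (2+ε)-Approximate Privacy-Preserving Strategyproof Multi-Unit Spectrum Auction under Unit-Disk Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-unit spectrum auction, $m$ identical channels are sold to $n$ bidders at known points of the plane, and bidders less than one unit apart cannot share a channel. The PPS mechanism of Huang, Li, Sun, Xu and Huang approximates the optimal social efficiency within a factor of $32$ for all-or-nothing bidders. For every fixed $\epsilon>0$, we give a deterministic strategyproof mechanism with factor $2+\epsilon$. It accepts arbitrary nondecreasing valuations of the number of channels. Its running time is polynomial in $n$, $\log m$ and the input precision, with a degree that grows very fast in $1/\epsilon$. When it is run by a semi-honest auctioneer and agent who do not collude, it reveals only the allocation and payments, under a standard cryptographic assumption. For general valuations, a known lower bound shows that no maximal-in-range mechanism with $o(m)$ communication beats the factor $2$. We also prove that there is no polynomial time approximation scheme unless P = NP, even for unit demands and unit bids.

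## I. Introduction

Spectrum differs from most auctioned goods because one channel can be sold to many buyers, provided that they are far apart. A spectrum auction should exploit this reuse to reach high *social efficiency*. It should also be *strategyproof*, so that bidders gain nothing by lying, and it should keep their bids private.

Huang, Li, Sun, Xu and Huang [1] proposed the PPS framework to meet these three goals under unit-disk interference. For the Single-Unit Auction model (SUA), which has one channel, they obtain an approximation factor of $1+\epsilon$. For the Multi-Unit Auction model (MUA), in which bidder $i$ wants $N_i$ of the $m$ channels or nothing, they obtain a factor of $32$. Hoefer and Kesselheim [16] give a constant factor for more general valuations, by a randomized mechanism that is truthful in expectation.

In this paper, we lower the factor for MUA from $32$ to $2+\epsilon$ for every fixed $\epsilon>0$ (Theorems 6–9). The interference model is unchanged, the locations are public, and the mechanism is deterministic. The demands may be private, and a bidder may have any nondecreasing valuation of the number of channels. For such valuations, we match up to $\epsilon$ the factor $2$ of Dobzinski and Nisan [2], whose setting is the special case in which all bidders stand at one point. Their lower bound shows that $2$ is optimal for maximal-in-range mechanisms with $o(m)$ communication. We further show that the factor $1+\epsilon$ of SUA cannot be extended to MUA unless P = NP (Theorem 11).

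The main difficulty comes from pairs of bidders whose distance is very close to $1$. No rounding of the locations preserves their conflicts, and an optimal allocation may depend on many such pairs. We compare channels whose users stand at almost the same places, and record the conflicts between two such channels in a digraph. A geometric argument shows that this digraph splits into *two* acyclic parts. Either part can be rebuilt from users of different channels, and the rebuilt channels can be described by a constant number of groups of bidders. We optimize exactly over all descriptions of this kind.

Rounding the demands of large bidders costs another factor of $2$, as it does in [2]. We arrange for the two losses to fall on disjoint sets of bidders, so they do not multiply. The constants come from repeated use of Ramsey's theorem, and we make no claim of practical efficiency.

Section II gives the model and the framework. Section III treats the bidders of one bounded square, and Section IV builds the full mechanism. Section V presents the lower bounds. Section VI reviews earlier work, and Section VII concludes.

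## II. Problem Formulation and Preliminaries

### A. Spectrum Auction Model

The participants are an auctioneer, an agent and bidders $1,\dots,n$. The channels are $1,\dots,m$, where $m$ is written in binary. Bidder $i$ has a public location $L_i\in\mathbb Q^2$. Two distinct bidders *conflict* if $|L_i-L_j|<1$, and a set of bidders without conflicts is *independent*. An *allocation* gives each bidder a set of channels so that the users of every channel are independent.

Bidder $i$ has a private nondecreasing valuation $v_i:\{0,\dots,m\}\to\{0,\dots,2^\beta-1\}$ with $v_i(0)=0$, where $\beta$ is public. For an allocation $\mathcal A$, we write $v_i(\mathcal A)$ for the value of the number of channels that $i$ receives. Utility is value minus payment. The MUA model of [1] is the *all-or-nothing* case, in which $v_i(x)=b_i$ for $x\ge N_i$ and $v_i(x)=0$ otherwise.

### B. Design Targets

The social efficiency of $\mathcal A$ is $\sum_i v_i(\mathcal A)$, and $OPT$ is its maximum. A mechanism has approximation factor $f$ if it always achieves at least $OPT/f$ on truthful bids.

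A mechanism is strategyproof if truthful bidding is a dominant strategy. We obtain this property from a *maximal-in-range* rule [4]. Such a rule maximizes the reported social efficiency exactly over a set of allocations that does not depend on the bids.

For privacy, we assume that the auctioneer and the agent are *semi-honest*, meaning that they follow the protocol, and that they do not collude. A mechanism is *bid privacy-preserving* if the view of each of them can be efficiently simulated, up to computational indistinguishability, from the public data, the allocation and the payments.

### C. An Auction Framework with Bid Privacy

We keep the two parties of [1], but let them evaluate a Boolean circuit, following Naor, Pinkas and Sumner [5]. We use Yao's theorem [6], as proved in [7]. If enhanced trapdoor permutations exist, two semi-honest parties can evaluate any circuit on their joint inputs so that the view of each is computationally simulatable from its own input and the output. The cost is polynomial in the circuit size and the security parameter.

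> **Algorithm 1: Auction framework**
> 1. Each bidder splits its bid into two random shares and sends one privately to each party.
> 2. From the public data, the parties build a circuit that restores the bids and computes the allocation and payments.
> 3. They evaluate the circuit by Yao's protocol.

## III. A Single-square Scheme

Fix an integer $k\ge2$ and put $c=4k^2$. Throughout this section, $U$ is a nonempty set of bidders located in a square of side at most $k$. A square of side $1/2$ contains at most one member of an independent set, so independent subsets of $U$ have at most $c$ members.

### A. Groups and Plans

We first divide $U$ into groups with the help of a few bidders, called *anchors*. Lift each location to $\hat L_i=(L_i,|L_i|^2)\in\mathbb R^3$, and define the halfspace
$$F_j=\{(x,t)\in\mathbb R^2\times\mathbb R:\ t-2\langle x,L_j\rangle+|L_j|^2\ge1\}.$$
Then $\hat L_i\in F_j$ if and only if $|L_i-L_j|\ge1$. Fix a rational box $X$ containing the lifted points of $U$.

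Let $Z\subseteq U$ be a set of anchors. Consider the six planes bounding $X$ and the planes bounding $F_z$ for $z\in Z$. A *$Z$-corner* is a point that is the unique intersection of three of these planes. A *$Z$-simplex* is the convex hull of one to four $Z$-corners. The *signature* of a bidder $i\in U$ records:

- for each $z\in Z$, whether $i=z$ and whether $|L_i-L_z|\ge1$;
- for each $Z$-simplex $\Delta$, whether $\hat L_i\in\Delta$ and whether $\Delta\subseteq F_i$.

The classes of bidders with equal signatures are the *$Z$-groups*. If $|Z|\le q$, there are at most $(q+6)^{12}$ simplices, and hence at most
$$\Gamma(q)=4^{(q+6)^{12}+q}$$
groups. Two groups are *compatible* if every member of one is at distance at least $1$ from every member of the other. In particular, compatible groups are distinct. A set of groups is *admissible* if every two distinct groups in it are compatible.

**Lemma 1.** *(i) Each anchor $z$ forms a group by itself. This group is compatible with the group of every $i$ with $|L_i-L_z|\ge1$. (ii) If $\hat L_i\in\Delta\subseteq F_j$ for some $Z$-simplex $\Delta$, then the groups of $i$ and $j$ are compatible.*

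*Proof.* Part (i) follows from the first part of the signature. In (ii), every $i'$ in the group of $i$ and every $j'$ in the group of $j$ satisfy $\hat L_{i'}\in\Delta\subseteq F_{j'}$. ∎

Let $Q$ and $K$ be constants, to be fixed in Lemma 5, and put $T=Kn$. We cut the channels into $T$ *lots*. Lot $t$ consists of the channels $\lfloor (t-1)m/T\rfloor+1,\dots,\lfloor tm/T\rfloor$ and may be empty. The lots are then cut into $K$ *blocks* of $n$ consecutive lots.

A *plan* consists of a set $Z$ of at most $Q$ anchors and an admissible set of $Z$-groups for each block. A group *owns* the lots of all blocks whose admissible sets contain it, and lists these lots in increasing order. An allocation *follows* the plan if the members of each group, in order of index, take consecutive runs of lots from the front of the group's list. Runs may be empty, and lots may be left over. Two bidders who share a channel then lie in compatible groups, so there are no conflicts.

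### B. Recombining Channels

The first lemma shows that random anchors make the groups of most non-conflicting random pairs compatible. It is a standard sampling argument in the style of Clarkson and Shor [8].

**Lemma 2.** *Fix $i\in U$, $H\subseteq U$ and a distribution $\nu$ on $U$. Draw $z_1,\dots,z_\sigma,j$ independently from $\nu$, and let $Z=H\cup\{z_1,\dots,z_\sigma\}$. Call $(i,j)$ bad if $|L_i-L_j|\ge1$ but the $Z$-groups of $i$ and $j$ are not compatible. Then $(i,j)$ is bad with probability at most $12/(\sigma+1)$.*

*Proof.* We may first draw $\sigma+1$ bidders, and then choose uniformly which draw is $j$. Let $\Lambda$ be the intersection of $X$ with all the halfspaces of drawn bidders that contain $\hat L_i$. This is a polytope containing $\hat L_i$.

By Carathéodory's theorem, $\hat L_i$ lies in the convex hull $\Delta$ of at most four vertices of $\Lambda$. Each vertex is the unique intersection of three of the defining planes. Thus at most $12$ draws are needed to define $\Delta$, and we mark them before choosing $j$.

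If $j$ is not a marked draw, then $\Delta$ is a $Z$-simplex. If also $|L_i-L_j|\ge1$, then $\hat L_i\in\Delta\subseteq\Lambda\subseteq F_j$, and Lemma 1(ii) applies. ∎

Lemma 2 concerns independently drawn bidders, so it says nothing about two users of the same channel. We will therefore build new channels whose users come from different old channels. The next lemma is the geometric reason why half of the users can be kept.

**Lemma 3.** *Let $\eta=1/(8c)$ and $|V|\le c$. For $u\in V$, let $a_u,b_u\in\mathbb R^2$ satisfy $|a_u-b_u|\le\eta$. Suppose that $|a_u-a_v|\ge1$ and $|b_u-b_v|\ge1$ for all $u\ne v$. Let $D$ be the digraph on $V$ with an arc $u\to v$ whenever $u\ne v$ and $|b_u-a_v|<1$. Then $V$ can be partitioned into two possibly empty sets, neither of which contains a directed cycle.*

*Proof.* Put $d_u=b_u-a_u$, and let $f_u=d_u/|d_u|$ when $d_u\neq0$. Consider an arc $u\to v$, and put $r=a_v-a_u$ and $e=r/|r|$. We have
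$$|r-d_u|<1,\qquad |r|\ge1,\qquad |r-d_u+d_v|\ge1 .$$
Hence $|r|<1+\eta$. Comparing the squares of these lengths gives
$$\langle d_u,r\rangle>\tfrac12|d_u|^2,\qquad \langle d_v,r\rangle>\langle d_v,d_u\rangle-\tfrac12|d_v|^2\ge-\tfrac32\eta|d_v|.$$
So $d_u$ and $d_v$ are nonzero, and
$$\langle f_u,e\rangle>-2\eta,\qquad \langle f_v,e\rangle>-2\eta. \tag{1}$$

The at most $c$ lines spanned by the vectors $f_u$ leave an angular gap of at least $\pi/c$. Take its bisector as the horizontal axis. Since $\sin(\pi/(2c))>1/c$, the vertical coordinate of each $f_u$ has absolute value greater than $1/c$. After a further small rotation, this still holds and the points $a_u$ have distinct horizontal coordinates.

Let $V_1$ contain those $u$ for which $d_u=0$ or $f_u$ has positive vertical coordinate, and let $V_2=V\setminus V_1$. We show that $V_1$ contains no directed cycle. Reflection in the horizontal axis gives the same for $V_2$. Vertices with $d_u=0$ meet no arc and can be ignored.

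*Cycles of length two.* Suppose that $u\to v\to u$ in $V_1$, with $r$ and $e$ as above. Then
$$2\langle d_u,d_v\rangle=|r-d_u|^2+|r+d_v|^2-|r|^2-|r-d_u+d_v|^2<0 .$$
Applying (1) to both arcs gives $|\langle f_u,e\rangle|<2\eta$ and $|\langle f_v,e\rangle|<2\eta$. So each of $f_u,f_v$ is within distance $3\eta$ of one of the two unit normals of $e$. These normals must be opposite, because $\langle f_u,f_v\rangle<0$. Thus $|f_u+f_v|\le6\eta<2/c$. But the vertical coordinate of $f_u+f_v$ exceeds $2/c$, a contradiction.

*Longer cycles.* Draw a directed cycle of length at least three in $V_1$ with straight edges between the points $a_u$. Every edge is shorter than $\sqrt2$. A point of the closed disk with an edge as diameter is therefore at distance less than $1$ from one of its ends, so this disk contains no other vertex. If two edges crossed, their ends would form a convex quadrilateral. One of its angles would be at least $\pi/2$, which puts a vertex in such a disk. Hence the drawing is a simple polygon.

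If the polygon runs counterclockwise, let $a_u$ be its leftmost vertex. Otherwise, let $a_u$ be its rightmost vertex. Let $e$ and $e'$ be the unit directions of the arcs entering and leaving $u$.

In the first case, $e=(-s,t)$ and $e'=(s',t')$ with $s,s'>0$, and the polygon turns left. In the second case, $e=(s,t)$ and $e'=(-s',t')$ with $s,s'>0$, and it turns right. In both cases $s't+st'<0$. Therefore the convex combination
$$z=\frac{s'e+se'}{s+s'}$$
points vertically down.

The two neighbors of $a_u$ are at distance at least $1$, and both edges have length in $[1,1+\eta)$. This gives $|e+e'|\ge1-2\eta\ge1/2$. The shortest convex combination of two unit vectors is their midpoint, so $|z|\ge1/4$. It follows that $\langle f_u,z\rangle<-1/(4c)=-2\eta$. This contradicts (1) for the two arcs at $u$. ∎

We now recombine the channels while leaving a small set $H$ of bidders untouched. The *pattern* of a set of bidders is its intersection with $H$. The use of Ramsey's theorem to obtain a repeating digraph, and of an acyclic set in it to obtain an independent set, follows Aharoni, Briggs, Kim and Kim [3, Lemma 3.15 and Theorem 3.23].

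**Lemma 4.** *For every integer $h\ge1$ and every $\theta\in(0,1)$, there is an integer $q=q(c,h,\theta)$ with the following property. Let $I_1,\dots,I_m$ be independent subsets of $U$, let $N_i$ be the number of them that contain $i$, and let $H\subseteq U$ have at most $h$ members. Then there are a fixed anchor set $Z\supseteq H$ with $|Z|\le q$ and a random set $J\subseteq U$ such that, with $y_i=\Pr[i\in J]$:*

*(a) distinct members of $J$ always lie in compatible $Z$-groups;*

*(b) the pattern of $J$ is distributed as that of $I_\omega$, for uniform $\omega\in\{1,\dots,m\}$;*

*(c) $y_i\le N_i/(2m)$ for all $i\notin H$, and $\sum_{i\notin H}\big(N_i/(2m)-y_i\big)\le\theta$.*

*Proof.* Partition the square into cells of diameter at most $\eta$, using a number of cells that depends only on $c$. An independent set has at most one member in each cell. For a number $R$ chosen below, draw $I^1,\dots,I^R$ independently and uniformly from the list $I_1,\dots,I_m$.

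*Forming chains.* The *type* of an index $t$ consists of the pattern of $I^t$ and the set of cells met by $I^t\setminus H$. Suppose that $s<t$ have the same type, with cell set $V$. For $u\in V$, let $a_u$ and $b_u$ be the locations of the members of $I^s\setminus H$ and $I^t\setminus H$ in cell $u$. Let $D(s,t)$ be the resulting digraph of Lemma 3.

Put $\ell=\lceil2c^2/\theta\rceil$. A *chain* is a sequence $t_1<\dots<t_\ell$ of indices of one type, all of whose pairs have the same digraph. The number of types is bounded in terms of $c$ and $h$, and each type allows at most $2^{c^2}$ digraphs. By the pigeonhole principle and Ramsey's theorem, there is a number $R_0=R_0(c,h,\ell)$ such that any $R_0$ indices contain a chain. Set $R=\lceil2cR_0/\theta\rceil$. Removing chains one at a time, by a fixed rule, covers all but fewer than $R_0$ indices with disjoint chains.

*Choosing the anchors.* Since $\sum_jN_j\le cm$, there is a distribution $\nu$ on $U$ with $\nu(j)\ge N_j/(cm)$ for all $j$. Choose $Z$ as in Lemma 2, independently of the sets $I^t$, with $\sigma=\lceil12c^3R^2/\theta\rceil$. Put $q=h+\sigma$. For $s\ne t$, the expected number of bad pairs in $I^s\times I^t$ is
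$$\sum_{i,j}\frac{N_i}{m}\frac{N_j}{m}\Pr_Z[(i,j)\text{ is bad}]\le\frac{12c^2}{\sigma+1}.$$
Call the sample $(I^1,\dots,I^R)$ *spoiled* if such a pair exists for some $s\ne t$. This has probability at most $\theta/c$. We fix one $Z$ for which the sample is spoiled with probability at most $\theta/c$.

*Building new channels.* Start with $J^t=I^t\cap H$ for every $t$. If the sample is spoiled, add nothing. Otherwise, treat each chain $t_1<\dots<t_\ell$ as follows.

Split its cell set into two acyclic parts by Lemma 3, and order each part so that all its arcs go forward. Choose one part by a fair coin, and let $u_1,\dots,u_r$ be its order. For all $j\ge1$ and $a\le r$ with $j+a-1\le\ell$, add to $J^{t_j}$ the member of $I^{t_{j+a-1}}\setminus H$ in cell $u_a$. After all chains have been treated, let $J=J^t$ for a uniform index $t\in\{1,\dots,R\}$.

Property (b) is immediate. For (a), consider two added members of $J^{t_j}$, in cells $u_a$ and $u_b$ with $a<b$. The second comes from a later index of the chain. A conflict between them would be an arc $u_b\to u_a$, which does not exist. They come from different indices of an unspoiled sample, so their groups are compatible. Moreover, every member of $J^t$ comes from an independent set with the same pattern as $J^t$. So pairs involving a member of $H$ have no conflict, and Lemma 1(i) applies to them.

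For (c), call a pair $(t,i)$ with $i\in I^t\setminus H$ an *occurrence*. Each occurrence is used at most once. Given the sample, it is used with probability $1/2$ or $0$, and in the second case we call it *lost*. Bidder $i\notin H$ has $RN_i/m$ occurrences in expectation. Therefore
$$\frac{N_i}{2m}-y_i=\frac1{2R}\,\mathbb E[\text{number of lost occurrences of }i]\ge0 .$$
An occurrence can be lost only if its index is among the first $c$ of a chain, if its index is in no chain, or if the sample is spoiled. The expected total number of lost occurrences is thus at most
$$c^2R/\ell+cR_0+cR\cdot\theta/c\le2\theta R .$$
This proves (c). ∎

### C. Social Efficiency of the Best Plan

We now turn the random channel of Lemma 4 into two plans. Both serve about half of the value of the ordinary small bidders, and almost all the remaining value is served by one of the two. This extends the two-case argument of [2, Lemma 3.7], which either keeps or drops the largest bidder.

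**Lemma 5.** *For every $\alpha\in(0,1/6)$, there are integers $Q$ and $K$, depending only on $c$ and $\alpha$, with the following property. For all $n$, $m$, $U$ and all valuations, some allocation that follows a plan has social efficiency at least $(1/2-3\alpha)W$, where $W$ is the optimum for the bidders of $U$.*

*Proof.* For $\delta\in(0,1]$, define in turn
$$h=\lceil c/\delta\rceil,\qquad \tau=\alpha2^{-h-1},\qquad q=q(c,h,\alpha\tau),\qquad \Gamma=\Gamma(q),$$
$$\delta'=\min\Big\{\frac\delta2,\frac{\alpha\tau}{2\Gamma}\Big\},\qquad K(\delta)=\Big\lceil\frac{8\Gamma2^\Gamma}{\alpha\tau}\Big\rceil .$$
Let $\delta_0=1$ and $\delta_{t+1}=\delta_t'$. Let $K$ be the largest $K(\delta_t)$ for $0\le t<\lceil1/\alpha\rceil$. Let $Q$ be the maximum of $cK$ and the values of $q$ for these $\delta_t$.

Fix an optimal allocation for $U$. Let $N_i$ be the number of channels it gives to $i$, and put $w_i=v_i(N_i)$. We write $N(\cdot)$ and $w(\cdot)$ for sums over sets of bidders. A *winner* is a bidder with $N_i\ge1$, and to *serve* a winner is to give it at least $N_i$ channels. Note that $N(U)\le cm$.

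If $m\le K$, there are at most $Q$ winners, and each block has at most one channel. Make every winner an anchor, and give each block to the users of its channel. The optimal allocation follows this plan. From now on, assume that $m>K$.

*Step 1: Classifying the winners.* The intervals $[\delta_{t+1}m,\delta_tm)$ are disjoint. So for some $t<\lceil1/\alpha\rceil$, the winners with $N_i$ in this interval have total value at most $\alpha W$. Discard them, and use the constants belonging to $\delta=\delta_t$. Put $\rho=W/(\tau m)$ and $\xi=4\cdot2^\Gamma/K$. Then
$$\Gamma(\xi+\delta')\le\alpha\tau. \tag{2}$$
The remaining winners form three sets:

- the *large* winners $H$, with $N_i\ge\delta m$;
- the *dense* winners $E$, with $N_i<\delta'm$ and $w_i>\rho N_i$;
- the *ordinary* winners $S_0$, with $N_i<\delta'm$ and $w_i\le\rho N_i$.

We have $|H|\le h$ and $N(E)\le\tau m$.

Apply Lemma 4 with $\theta=\alpha\tau$, where $I_\omega$ is the set of users of channel $\omega$ in $H\cup S_0$. Bidders outside $H\cup S_0$ then have $y_i=0$. For an admissible set $A$, let $\pi_A$ be the probability that $A$ is exactly the set of groups met by $J$. By (a), these probabilities sum to $1$, and $J$ has at most one member in each group. So every group $g$ satisfies
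$$Y_g:=\sum_{A\ni g}\pi_A=\sum_{i\in g}y_i .$$
By (b), $Y_{\{z\}}=N_z/m$ for $z\in H$.

*Step 2: Selecting ordinary winners.* For $i\in S_0$, put $x_i=(1-\alpha)y_im/N_i\in[0,1]$. By (c) and $w_i/N_i\le\rho$,
$$\sum_{i\in S_0}x_iw_i\ge(1-\alpha)\big(\tfrac12w(S_0)-\rho m\theta\big)\ge\tfrac12w(S_0)-\tfrac32\alpha W .$$
In a group $g$ disjoint from $H$, the $x_i$ form a fractional knapsack solution of size $\sum x_iN_i=(1-\alpha)Y_gm$. Decrease them until this size is $\max\{0,(1-\alpha)Y_gm-\xi m\}$. The value falls by at most $\rho\xi m$.

The fractional knapsack problem on $g\cap S_0$ with this capacity has an optimum with at most one fractional item. Dropping that item costs at most $\rho\delta'm$. By (2), these two losses total at most $\alpha W$ over all groups. We obtain a set $S\subseteq S_0$ such that
$$w(S)\ge\tfrac12w(S_0)-\tfrac52\alpha W, \tag{3}$$
$$N(S\cap g)\le(1-\alpha)Y_gm-\xi m\quad\text{for every group }g\text{ that meets }S. \tag{4}$$

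*Step 3: From weights to blocks.* Suppose that the admissible sets have weights $\lambda_A\ge0$ with sum at most $1$. Give each $A$ its own interval of $\max\{0,\lfloor\lambda_AK\rfloor-1\}$ consecutive blocks. Any $a$ consecutive blocks contain $am/K$ channels, up to an error of less than $1<m/K$. So $A$ receives between $\lambda_Am-3m/K$ and $\lambda_Am$ channels.

There are at most $2^\Gamma$ admissible sets. Hence a group $g$ owns at least $m\sum_{A\ni g}\lambda_A-\xi m+m/K$ channels. A lot has fewer than $m/T+1$ channels. So a member who takes the shortest run with at least $N_i$ channels exceeds $N_i$ by less than $m/T$, and the total excess in a group is less than $m/K$. Consequently,
$$g\text{ can serve any set of its winners with total demand at most }m\sum_{A\ni g}\lambda_A-\xi m. \tag{5}$$

*Step 4: The two plans.* Let $P\subseteq H$ be a most likely pattern of $J$. It is independent, possibly empty, and has probability at least $2^{-h}$.

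For the first plan, apply Step 3 with $\lambda=\pi$. Give all unused blocks to $\{\{z\}:z\in P\}$, which is admissible by Lemma 1(i). By (4) and (5), the plan serves $S$. A bidder $z\in P$ misses only the blocks given to sets $A$ with $\{z\}\notin A$. These contain at most $m(1-Y_{\{z\}})=m-N_z$ channels. So $z$ is served by taking all its lots, and the first plan serves $P\cup S$.

For the second plan, start from $\pi$ and multiply $\pi_A$ by $1-\alpha$ whenever $\{z\in H:\{z\}\in A\}=P$. This frees a weight of at least $\alpha2^{-h}=2\tau$. Then, for each group $g$, add $N(E\cap g)/m+\xi$ to the weight of the admissible set $\{g\}$. The additions total at most $\tau+\Gamma\xi\le2\tau$. Apply Step 3 to the resulting weights, and give unused blocks to the empty set.

For a group $g$ disjoint from $H$, the bound in (5) is now at least $(1-\alpha)Y_gm+N(E\cap g)$. By (4), this is enough for $(S\cup E)\cap g$. For $z\in H\setminus P$, no set containing $\{z\}$ lost weight, so the bound is at least $N_z$. Thus the second plan serves $(H\setminus P)\cup E\cup S$.

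By (3) and the monotonicity of the valuations, the two social efficiencies sum to at least
$$w(H)+w(E)+2w(S)\ge w(H)+w(E)+w(S_0)-5\alpha W\ge(1-6\alpha)W .$$
The better plan proves the lemma. ∎

## IV. A Multi-unit Scheme

### A. Initialization and Bidding

We may assume that $0<\epsilon\le1$. Set $k=\lceil12/\epsilon\rceil$ and $\alpha=\epsilon/36$, and take $Q$ and $K$ from Lemma 5.

Every lot has $\lfloor m/T\rfloor$ or $\lfloor m/T\rfloor+1$ channels. So every positive quantity that a bidder can receive lies in the public set
$$\mathcal Q=\{a\lfloor m/T\rfloor+b:\ 0\le b\le a\le T\}\cap\{1,\dots,m\},$$
which has at most $(Kn+1)^2$ elements. The bid of $i$ is the table $(v_i(x))_{x\in\mathcal Q}$, with $\beta$ bits per entry. The bidder sends a uniformly random string of the same length to the agent, and the XOR of this string and the table to the auctioneer.

### B. Allocation Mechanism

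We pass from the plane to squares by the shifting strategy [10], [11]. For $r\in\{0,\dots,k-1\}$, the *$r$-shifting* discards every bidder who has a coordinate $x$ with $\lfloor x\rfloor\equiv r\pmod k$. The other bidders lie in the squares
$$[\,r+ak+1,\ r+(a+1)k\,)\times[\,r+bk+1,\ r+(b+1)k\,),\qquad a,b\in\mathbb Z .$$
Bidders in different squares do not conflict.

Let $\mathcal R$ be the set of allocations obtained by choosing one shifting and, in each nonempty square, an allocation that follows some plan. The set $\mathcal R$ depends only on the locations, $m$ and $\epsilon$.

Once a plan is fixed, its groups can be optimized separately. Consider a group with members $i_1<\dots<i_s$. Let $\mu(b',b)$ be the number of channels in positions $b'+1,\dots,b$ of its list of lots. Put $\Phi(0,0)=0$ and $\Phi(0,b)=-\infty$ for $b>0$, and let
$$\Phi(a,b)=\max_{0\le b'\le b}\big\{\Phi(a-1,b')+v_{i_a}(\mu(b',b))\big\}. \tag{6}$$
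By induction, $\Phi(a,b)$ is the best value when the first $a$ members take exactly the first $b$ lots. The optimum of the group is $\max_b\Phi(s,b)$. Hence Algorithm 2 maximizes the reported social efficiency exactly over $\mathcal R$, for arbitrary bid tables.

> **Algorithm 2: Channel allocation** (ties are broken in a fixed order)
> 1. For each shifting and each of its nonempty squares, list all plans.
> 2. For each plan, optimize every group by (6) and add the results.
> 3. In each square, keep the best plan and its allocation.
> 4. Return the allocation of the shifting with the largest total.

**Theorem 6.** *Under unit-disk interference, Algorithm 2 has an approximation factor of $2+\epsilon$ for every $m$ and all nondecreasing valuations. In particular, it has this factor for MUA.*

*Proof.* Each bidder is discarded by at most two of the $k$ shiftings. So for some shifting, the optima of its squares sum to at least $(1-2/k)OPT$. Applying Lemma 5 in every square gives an allocation in $\mathcal R$ with social efficiency at least
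$$\Big(1-\frac2k\Big)\Big(\frac12-3\alpha\Big)OPT\ \ge\ \frac12\Big(1-\frac\epsilon3\Big)OPT\ \ge\ \frac{OPT}{2+\epsilon}.$$
The output of Algorithm 2 is at least as good. ∎

### C. Payment Calculation

Let $\tilde v_j$ be the reported tables, with $\tilde v_j(0)=0$, and let $\mathcal A^*$ be the output. We use the VCG payments over $\mathcal R$:
$$p_i=\max_{\mathcal A\in\mathcal R}\sum_{j\ne i}\tilde v_j(\mathcal A)-\sum_{j\ne i}\tilde v_j(\mathcal A^*). \tag{7}$$
The maximum is computed by running Algorithm 2 with the table of $i$ set to zero and all locations unchanged.

**Theorem 7.** *With public locations, Algorithm 2 with the payments (7) is deterministic and strategyproof. Payments are nonnegative, and a truthful bidder has nonnegative utility.*

*Proof.* The utility of $i$ is
$$v_i(\mathcal A^*)+\sum_{j\ne i}\tilde v_j(\mathcal A^*)-\max_{\mathcal A\in\mathcal R}\sum_{j\ne i}\tilde v_j(\mathcal A).$$
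Neither $\mathcal R$ nor the last term depends on the report of $i$. A truthful report makes the algorithm maximize the sum of the first two terms over $\mathcal R$, so it is a dominant strategy. Since $v_i\ge0$, the resulting utility is nonnegative. Finally, $p_i\ge0$ because $\mathcal A^*\in\mathcal R$. ∎

**Theorem 8.** *For fixed $\epsilon$, the allocation and payments are computed by a Boolean circuit that can be built from the public data in time polynomial in $n$, $\log m$, $\beta$ and the bit length of the locations. Each bidder sends $O_\epsilon(n^2\beta)$ bits for its bid.*

*Proof.* There are $k$ shiftings, each with at most $n$ nonempty squares. Each square has at most $(n+1)^Q2^{K\Gamma(Q)}$ plans. A signature is computed by a constant number of rational linear feasibility tests of constant size. So all plans, groups and quantities $\mu(b',b)$ can be listed in polynomial time without the bids.

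What remains of Algorithm 2 is a fixed sequence of polynomially many additions and maximizations of numbers with $O(\beta+\log n)$ bits. With each number we carry the corresponding partial allocation, written as an $n\times T$ incidence matrix of bidders and lots. This is a circuit of polynomial size, and the payments need $n$ further copies of it. The length of a bid follows from $|\mathcal Q|\le(Kn+1)^2$. ∎

### D. Privacy Analysis

**Theorem 9.** *Suppose that enhanced trapdoor permutations exist, and that the auctioneer and the agent are semi-honest and do not collude. For fixed $\epsilon$, Algorithm 1 with the circuit of Theorem 8 is bid privacy-preserving. Its computation and communication costs are polynomial in the parameters of Theorem 8 and the security parameter.*

*Proof.* Add XOR gates that restore the bids from their shares, and consider either party. Whatever the bids are, its shares form a uniformly random string of public length. The outcome depends only on the bids and the public data, and not on how the bids were shared.

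A simulator therefore draws a uniform string, and runs the simulator of Yao's protocol on this string and the outcome. The result is computationally indistinguishable from the real view. The cost follows from Theorem 8 and Yao's theorem. ∎

The outcome itself can carry information about the bids, just as the price does in a second-price auction. Theorem 9 says that nothing further is revealed.

## V. Performance Limits

### A. General Valuations

Two bidders at the same location form an ordinary multi-unit auction. The following known bound therefore applies to our model.

**Theorem 10** (Dobzinski and Nisan [2, Proposition 4.1]). *A maximal-in-range algorithm for multi-unit auctions with general nondecreasing valuations and an approximation factor below $2$ needs $\Omega(m)$ communication, even for two bidders.*

So for general valuations, Theorem 6 is optimal up to $\epsilon$ among maximal-in-range mechanisms with communication polynomial in $n$ and $\log m$. Theorem 10 does not cover all-or-nothing bidders.

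### B. All-or-nothing Bidders

For these bidders we rule out an approximation scheme, regardless of incentives and privacy.

**Theorem 11.** *There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate the optimal social efficiency of MUA, with $m$ part of the input, within a factor of $1+\epsilon_0$. This holds even if $N_i=b_i=1$ for all $i$ and all bidders lie in a square of side $15$.*

*Proof.* An instance of three-dimensional matching consists of disjoint sets $G_1,G_2,G_3$, each of size $m$, and $M$ triples from $G_1\times G_2\times G_3$. Petrank [12] proved that, for some constant $\gamma>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from instances with at most $(1-\gamma)m$ disjoint triples. We may assume that $M\ge m$. Number the triples $1,\dots,M$ and the elements of each $G_s$ by $1,\dots,m$. The auction has $m$ channels.

*Sites.* Let $\Pi_0$ be the boundary of $[0,14]\times[0,4]$. For $s=1,2,3$, let $\Pi_s$ be the boundary of $[4s-2,4s]\times[-2,2]$. Orient these four rectangles counterclockwise. The three small ones are disjoint, and each crosses $\Pi_0$ in two points.

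The *sites* are the $36+3\cdot10=66$ integer points on the rectangles. Each site is on at most one horizontal side and at most one vertical side. All corners have even coordinates, so two sites at distance $1$ are consecutive on exactly one rectangle. All other pairs of sites are at distance at least $\sqrt2$.

*Bidders.* At each site of $\Pi_0$, create one bidder per triple. Its $\Pi_0$-label is the number of the triple. If the site is also on $\Pi_s$ with $s\ge1$, its $\Pi_s$-label is the number of the triple's element in $G_s$. At every other site of $\Pi_s$, create one bidder per element of $G_s$, with the number of that element as its $\Pi_s$-label.

Put $\kappa=1/(10M^2)$. For each side through a bidder's site, move the bidder in the direction of that side by $\kappa$ times its label on that rectangle. Every bidder ends within $\sqrt2/10$ of its site. So bidders of the same site conflict, and bidders of sites at distance at least $\sqrt2$ do not.

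Now take bidders at two consecutive sites of a rectangle, with labels $t$ and $t'$ on that rectangle, in counterclockwise order. Their squared distance is
$$(1+\kappa(t'-t))^2+\kappa^2\zeta^2\qquad\text{for some }|\zeta|\le2M .$$
If $t'\ge t$, this is at least $1$. If $t'<t$, it is at most $(1-\kappa)^2+4\kappa^2M^2<1$. Thus the two bidders can share a channel exactly when $t\le t'$.

*The gap.* We may assume that each winner holds one channel. A channel has at most $66$ users, and we call it *full* if it has $66$. On a full channel the labels cannot decrease around a rectangle, so they are constant on each rectangle. The crossing sites force the labels on $\Pi_1,\Pi_2,\Pi_3$ to be the three elements of the triple that labels $\Pi_0$.

Two full channels have disjoint triples. Indeed, a common element of $G_s$ would make them share a bidder at a site of $\Pi_s$ off $\Pi_0$. Conversely, disjoint triples give full channels with no common bidder.

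So $OPT=66m$ if there are $m$ disjoint triples. If there are at most $(1-\gamma)m$, then $OPT\le(66-\gamma)m$. The theorem follows with $\epsilon_0=\gamma/66$. ∎

## VI. Literature Reviews

Strategyproof auctions with spatial reuse were studied by Zhou *et al.* [13], and SPRING [14] combined strategyproofness with bid privacy. The closest work to ours is PPS [1], which added worst-case guarantees on social efficiency and is the source of our model. PPS uses Paillier encryption and is far cheaper to run than our mechanism. Our privacy layer is a direct application of [5]–[7].

Hoefer, Kesselheim and Vöcking [15] analyze spectrum auctions through the inductive independence number of the conflict graph, which is at most $5$ for disk graphs. For valuations that depend only on the number of channels, Hoefer and Kesselheim [16] obtain a factor linear in this number. These mechanisms cover more interference models than ours, but they are truthful only in expectation, and [16] names good deterministic mechanisms as an open direction. The universally truthful mechanisms of [17] lose a factor of $O(\log n)$ and treat single-parameter bidders. Without spatial reuse, Dobzinski and Nisan [2] give a deterministic factor of $2$ for general valuations. Our lots, the recurrence (6) and the use of two plans are adapted from their work.

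Standard arguments give smaller factors in two special cases. For constant $m$, shifting and enumeration give $1+\epsilon$. For unit demands, and ignoring incentives, greedy coverage with the approximation scheme for independent sets gives $e/(e-1)+\epsilon$. Neither argument handles arbitrary demands when $m$ is part of the input. For the related problem of coloring all vertices of a unit disk graph with few colors, da Fonseca and Dutta [18] recently gave a $2.05$-approximation.

Our proof also draws on combinatorial geometry. Lemma 2 is a simple relative of random sampling bounds [8] and of the regularity lemma for semialgebraic relations [9]. The Ramsey step comes from work on rainbow independent sets [3]. Overlaps between two disk packings have been studied in reconfiguration problems [19], and discarding a class of medium-sized items is a common device in packing algorithms. To our knowledge, the partition in Lemma 3, its use in Lemmas 4 and 5, and the reduction in Theorem 11 are new.

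## VII. Conclusion

We reduced the approximation factor of privacy-preserving strategyproof multi-unit spectrum auctions under unit-disk interference from $32$ to $2+\epsilon$, for every fixed $\epsilon>0$. The guarantee holds for all nondecreasing valuations of the number of channels. We also showed that MUA has no polynomial time approximation scheme unless P = NP.

Two questions remain open. For all-or-nothing bidders, there is a gap between the hardness bound $1+\epsilon_0$ and our factor $2+\epsilon$. It would also be valuable to reach a factor near $2$ with a running time suitable for real auctions.
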